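# Where Normality Fails: Critical Values of the Short Expansion of Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The Short Expansion of Conditional Mutual Information ($SECMI$) is used to test conditional independence of discrete variables. Its plug-in estimator is asymptotically normal unless a certain variance vanishes. In that degenerate case the error has order $1/n$ and the limit is a quadratic form. For a binary target, degeneracy is known to force $SECMI=0$. We ask which values $SECMI$ can take at degenerate distributions in general. We prove that zero is still the only value for two conditioning variables, and also for three classes, where we classify all degenerate distributions. For four classes we give an explicit nonzero value. For every number $m\ge3$ of conditioning variables, the values possible over finite alphabets are exactly the logarithms of the positive algebraic numbers. Each is attained by a strictly positive distribution satisfying the null hypothesis. The same set is obtained for every proper truncation of higher order.

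**Keywords:** conditional mutual information, Möbius representation, degenerate limit law, critical values, algebraic numbers

## 1. Introduction

We study the distributions at which a truncated expansion of conditional mutual information ($CMI$) fails to have a normally distributed estimator. Such truncations are used in feature selection (Lin and Tang, 2006; Brown et al., 2012), because $CMI$ is hard to estimate when the conditioning vector $Z=(Z_1,\dots,Z_m)$ is long. Kubkowski et al. (2021) based a test of $X\perp Y|Z$ on the shortest of them,

$$SECMI=(1-m)I(X,Y)+\sum_{i=1}^m I(X,Y|Z_i).$$

Estimators of information measures typically have one of two limit laws. This was shown for multiinformation by Studený (1987), and studied for interaction information by Kubkowski and Mielniczuk (2021) and for a family of selection criteria by Kubkowski et al. (2020). For $CMI$ and a strictly positive distribution the rule is simple: the limit is normal exactly when $CMI\neq0$.

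For $SECMI$ both laws occur under the null hypothesis, so a description of the non-normal case matters for the choice of a reference distribution. Theorem 3 of Kubkowski et al. (2021) gives one for binary $Y$. It implies that half of the rule survives: if $SECMI\ne0$, the limit is normal. The proof solves a linear system in the two class probabilities, and other targets are discussed only informally in their Remark 2. We know of no later classification for such targets.

This leads to the following question: *which values of $SECMI$ are compatible with a non-normal limit?* Equivalently, what are the critical values of $SECMI$ inside the probability simplex? The binary case suggests that zero is the only one. We show that this remains true for three classes, although a new dependence structure appears, and that it fails for four. We then determine the whole set of values, for every $m$ and every order of truncation. It is either $\{0\}$ or the set of logarithms of all positive algebraic numbers, which is countable and dense in $\mathbb R$.

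The last result is proved by encoding polynomial equations in a distribution. This idea descends from the constructions of von Staudt and Mnëv (1988). Encodings of algebra by random variables were used by Kühne and Yashfe (2022) and Li (2023) to prove undecidability results. They rest on functional dependencies, which strict positivity excludes, so we need a different mechanism.

Section 2 fixes notation. Section 3 describes the degenerate distributions and locates the threshold in the number of classes. Section 4 gives the set of values, and Section 5 lists what remains open. All proofs are in the appendices.

## 2. Preliminaries

All variables take finitely many values, and $\mathcal X,\mathcal Y$ are the alphabets of $X,Y$. Logarithms are natural. As in Kubkowski et al. (2021), **every distribution is assumed to satisfy $p(x,y,z)>0$ for all $x,y,z$**. Without this assumption, a uniform $X=Y$ independent of $Z$ would give a trivial example with zero variance and nonzero value.

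For $T\subseteq\{1,\dots,m\}$ let

$$a_T(x,y|z_T)=\frac{p(x,y|z_T)}{p(x|z_T)p(y|z_T)},\qquad r=a_\emptyset,\qquad a_i=a_{\{i\}}. \tag{1}$$

Thus $I(X,Y|Z_T)=\mathbb E\log a_T$. Keeping the terms of the Möbius expansion with at most $k\ge1$ conditioning variables gives

$$SECMI^{(k)}=\mathbb E\,\ell_k(X,Y,Z),\qquad \ell_k=\sum_{|U|\le k}\ \sum_{T\subseteq U}(-1)^{|U|-|T|}\log a_T. \tag{2}$$

This is $SECMI$ for $k=1$, the statistic $SECMI3$ of Kubkowski et al. (2021) for $k=2$, and $CMI$ for $k\ge m$. In particular,

$$\ell_1=\log\Big(r^{1-m}\prod_{i=1}^m a_i\Big). \tag{3}$$

Let $\sigma_k^2=\operatorname{Var}\ell_k(X,Y,Z)$. We call $p$ *$k$-degenerate* if $\sigma_k^2=0$, that is, if $\ell_k$ is constant. For $k=1$ we say *degenerate*.

The gradient of $SECMI^{(k)}$ with respect to $p$ equals $\ell_k$ up to an additive constant. Hence the $k$-degenerate distributions are its critical points in the open simplex. For the plug-in estimator based on $n$ iid observations, the delta method gives

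$$\begin{aligned} n^{1/2}\big(\widehat{SECMI}{}^{(k)}-SECMI^{(k)}\big)&\xrightarrow{d}N(0,\sigma_k^2)&&\text{if }\sigma_k^2>0,\\ 2n\big(\widehat{SECMI}{}^{(k)}-SECMI^{(k)}\big)&\xrightarrow{d}W^THW&&\text{if }\sigma_k^2=0,\end{aligned} \tag{4}$$

where $W$ is a centred normal vector and $H$ is the Hessian (see Theorems 2 and 4 of Kubkowski et al. 2021 for $k=1,2$).

We write $\mathbb E_x$ and $\mathbb E_y$ for averages with the marginal weights $p(x)$ and $p(y)$, the other arguments being fixed.

## 3. Degenerate Distributions of $SECMI$

### 3.1 Factorization of the Dependence

Put $\pi_i(z)=P(Z_i=z)$, $\alpha_{iz}(x)=p(x|Z_i=z)/p(x)$, $\beta_{iz}(y)=p(y|Z_i=z)/p(y)$ and

$$s_i(x,y)=\sum_z\pi_i(z)\alpha_{iz}(x)\beta_{iz}(y). \tag{5}$$

These functions satisfy

$$\mathbb E_x\alpha_{iz}=\mathbb E_y\beta_{iz}=1,\qquad \sum_z\pi_i(z)\alpha_{iz}\equiv1,\qquad\sum_z\pi_i(z)\beta_{iz}\equiv1. \tag{6}$$

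If $X\perp Y|Z_i$, then $r=s_i$. In general $s_i$ describes the dependence between $X$ and $Y$ that passes through $Z_i$. We call the index $i$ *active* if $s_i\not\equiv1$.

**Theorem 1** *(i) A distribution is degenerate if and only if no $a_i$ depends on $z_i$ and, for a constant $C$,*

$$r=C\,s_1s_2\cdots s_m. \tag{7}$$

*In this case $SECMI=\log C$, $a_i=r/s_i$, and for all $i,x,y,z$*

$$\mathbb E_y[a_i(x,\cdot)\beta_{iz}]=1,\qquad \mathbb E_x[a_i(\cdot,y)\alpha_{iz}]=1. \tag{8}$$

*(ii) Take positive mass functions $p(x),p(y),\pi_i$, positive functions $\alpha_{iz},\beta_{iz}$ satisfying (6), and $C>0$. Define $s_i$ by (5), and assume that the functions $a_i=C\prod_{j\ne i}s_j$ satisfy (8). Then*

$$p(x,y,z)=C\,p(x)p(y)\prod_{i=1}^m\pi_i(z_i)\alpha_{iz_i}(x)\beta_{iz_i}(y) \tag{9}$$

*is a degenerate distribution with $SECMI=\log C$.*

Both $r$ and the $s_i$ are densities with respect to $p(x)p(y)$. Our question is therefore whether their factorization (7) can require a normalizing constant other than one.

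### 3.2 At Most Three Classes

**Theorem 2** *(i) A degenerate distribution with at most two active indices has $SECMI=0$.*

*(ii) If $\min(|\mathcal X|,|\mathcal Y|)\le3$, a degenerate distribution has at most two active indices.*

*(iii) If $\min(|\mathcal X|,|\mathcal Y|)\le3$, a distribution is degenerate if and only if one of the following holds:*

1. *$X\perp Y$, and $X\perp Y|Z_i$ for all $i$.*
2. *$X$ and $Y$ are dependent, $X\perp Y|Z_i$ for one $i$, and $a_l=r$ for all $l\neq i$.*
3. *For some $i\neq j$,*
$$a_i=1+f(x)g(y),\qquad a_j=1+f'(x)g'(y),\qquad r=a_ia_j,$$
*and $a_l=r$ for all $l\ne i,j$. Here $f(X),f'(X)$ are nonzero, centred and uncorrelated, and so are $g(Y),g'(Y)$.*

Cases 1 and 2 correspond to the two structures found by Kubkowski et al. (2021). Case 3 needs at least three values of both $X$ and $Y$. It does occur: for functions as above, bounded in modulus by $1/2$, apply Theorem 1 (ii) with $m=2$, $C=1$, uniform $z=\pm1$ and

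$$\alpha_{1z}=1+zf',\quad\beta_{1z}=1+zg',\quad\alpha_{2z}=1+zf,\quad\beta_{2z}=1+zg.$$

The main part of the theorem is (ii). For three classes and fixed $x$, the possible functions $\log s_i(x,\cdot)$ lie on a strictly convex plane curve. We show that (7) confines the active indices to a short arc of it, unless there are just two. Such confinement contradicts (8).

**Corollary 1** *Let $SECMI\ne0$. Its estimator is asymptotically normal with positive variance if $m\le2$, or $\min(|\mathcal X|,|\mathcal Y|)\le3$, or $X\perp Y$, or $X\perp Y|Z_i$ for some $i$.*

### 3.3 Four Classes

The bound three cannot be raised. Let $\mathcal X=\mathcal Y=\{-1,1\}^2$. Put $\chi_1(x)=x_1$, $\chi_2(x)=x_2$, $\chi_3(x)=x_1x_2$ and $\chi_{i+3}=\chi_i$. Let $t\approx0.2956$ be the real root of $t^3+t^2+3t=1$. For $z\in\{-1,1\}^6$ define

$$p(x,y,z)=\frac{\prod_{i=1}^6\big(1+z_i\sqrt t\,\chi_i(x)\big)\big(1-z_i\sqrt t\,\chi_i(y)\big)}{2^{10}(1-t)^2(1+t)^3}. \tag{10}$$

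**Theorem 3** *(i) Formula (10) defines a degenerate distribution with*

$$SECMI=-\log\big((1-t)^2(1+t)^3\big)\approx-0.0761.$$

*(ii) Whenever $|\mathcal X|,|\mathcal Y|\ge4$ and $\binom mk\ge6$, this number is the value of $SECMI^{(k)}$ at a $k$-degenerate distribution satisfying $X\perp Y|Z$.*

**Remark 1** Algorithm 1 of Kubkowski et al. (2021) selects the normal reference law whenever the mean over the permuted samples is negative. Under the null hypothesis the permuted frequencies converge in probability to $p$, so this mean converges to $SECMI$. For the distribution in (ii) with $k=1$, the algorithm therefore selects the normal law with probability tending to one, although the statistic follows the second line of (4).

## 4. Degenerate Values of Expansions of Any Order

Let $\mathcal V_{k,m}$ be the set of values of $SECMI^{(k)}$ at $k$-degenerate distributions with $m$ conditioning variables and arbitrary finite alphabets. Our main result determines all these sets.

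**Theorem 4** *(i) If $k\ge m$ or $(k,m)=(1,2)$, then $\mathcal V_{k,m}=\{0\}$.*

*(ii) In all other cases,*

$$\mathcal V_{k,m}=\{\log\gamma:\ \gamma\text{ is a positive real algebraic number}\}.$$

*Every value is attained by a distribution satisfying $X\perp Y|Z$.*

*(iii) For fixed $k$, $m$ and alphabets, only finitely many values occur.*

Part (ii) covers both $SECMI$ and $SECMI3$ for every $m\ge3$. For example, the null hypothesis can hold while $SECMI$ equals exactly one bit and is estimated with error of order $1/n$. No interval of values guarantees a normal limit. On the other hand, by the Hermite–Lindemann theorem, a nonzero rational number of nats always does.

The difficulty in (ii) is positivity. We first write an algebraic number as a critical value of a cubic polynomial. We then realize the polynomial by functions close to the constant one, so that they define a distribution. This yields only values close to zero, but we control them precisely enough to reach $\log\gamma$ as a finite telescoping sum.

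## 5. Conclusions and Future Work

A nonzero $SECMI$ guarantees asymptotic normality for all $m$ exactly when $X$ or $Y$ has at most three values. It does so for all alphabets exactly when $m\le2$. Once $m\ge3$ and the alphabets are unrestricted, the only constraint on a degenerate value is arithmetic.

We have not determined the smallest alphabets admitting a nonzero value for $m=3,4,5$. Those used in Theorem 4 are very large. We also do not know whether $SECMI3$ has a nonzero degenerate value when $Y$ has two or three classes. By Theorem 3 it has one for four classes and $m\geq4$.

## Appendix A. Proof of Theorem 1

**Proof** (i) If (3) is constant, then $a_i$ does not depend on $z_i$, because no other factor involves $z_i$. This first step is taken from Kubkowski et al. (2021, Appendix D).

Whenever $a_i$ does not depend on $z_i$, we have

$$p(x,y|Z_i=z)=p(x)p(y)\alpha_{iz}(x)\beta_{iz}(y)a_i(x,y).$$

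Summing over $y$, or over $x$, gives (8). Averaging over $z$ gives $r=s_ia_i$. Hence $e^{\ell_1}=r/\prod_is_i$, and (i) follows.

(ii) Summing (9) over all $z_j$ with $j\ne i$ gives $p(x)p(y)\pi_i(z_i)\alpha_{iz_i}(x)\beta_{iz_i}(y)a_i(x,y)$. By (8),

$$p(x,z_i)=p(x)\pi_i(z_i)\alpha_{iz_i}(x),\qquad p(y,z_i)=p(y)\pi_i(z_i)\beta_{iz_i}(y).$$

By (6), the total mass is one and the one-dimensional marginals are the prescribed ones. Thus the given $\alpha_{iz},\beta_{iz},s_i,a_i$ are the functions attached to (9), and $r=s_ia_i=C\prod_js_j$. Now apply (i). ∎

## Appendix B. Proof of Theorem 2 and Corollary 1

For a degenerate distribution, (6) and (8) imply that $r$, $s_i$ and $a_i$ have mean one in each argument separately. For fixed $x$ we regard them as functions of $y$ and put

$$L(f)=\mathbb E_y[(r-1)f].$$

**Lemma 1** *Let $p$ be degenerate and fix $x$. Then $L(\log s_i)\ge0$, with equality only if $s_i(x,\cdot)\equiv1$, and*

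$$\sum_iL(\log s_i)=L(\log r). \tag{11}$$

*In particular, if $r(x,\cdot)\equiv1$, then $s_j(x,\cdot)\equiv1$ for all $j$. If $a_i(x,\cdot)\equiv1$, then $s_j(x,\cdot)\equiv1$ for all $j\ne i$.*

**Proof** Two applications of Jensen's inequality give

$$L(\log s_i)=-\mathbb E_y[r\log(1/s_i)]-\mathbb E_y\log s_i\ge-\log\mathbb E_y[r/s_i]-\log\mathbb E_ys_i=0.$$

Equality forces $s_i(x,\cdot)$ to be constant. As $L$ vanishes on constants, (11) follows from (7). The last two assertions follow from (11). ∎

Let $\mathcal H=\{g:\mathbb E_yg=0\}$, with inner product $\mathbb E_y[gg']$. If $|\mathcal Y|=3$, this is a plane. We orient it and write $g^\perp$ for the anticlockwise rotation of $g$ by $\pi/2$.

**Lemma 2** *Let $|\mathcal Y|=3$, and let $r=1+\rho>0$ with $0\ne\rho\in\mathcal H$. Choose $e$ with $e^\perp=\rho/\|\rho\|$, and put $g_\theta=e\cos\theta+e^\perp\sin\theta$.*

*(i) There is a unique positive function $S_\theta=1+t(\theta)g_\theta$ with $\mathbb E_y[g_\theta r/S_\theta]=0$. It is continuous and $\pi$-periodic in $\theta$, the sign of $t(\theta)$ is that of $\sin\theta$, and $S_\theta S_{\theta+\pi/2}=r$.*

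*(ii) The function $\Lambda(\theta)=L(\log S_\theta)$ is strictly increasing on $[0,\pi/2]$, and $\Lambda(\theta)+\Lambda(\theta+\pi/2)=L(\log r)$.*

*(iii) A finite product of functions $S_\theta$ whose angles all lie in $[0,\pi/2)$, or all in $(-\pi/2,0]$, is not proportional to $r$.*

**Proof** (i) On the interval where $1+tg_\theta>0$, the function $t\mapsto\mathbb E_y[g_\theta r/(1+tg_\theta)]$ has negative derivative and decreases from $+\infty$ to $-\infty$. At zero it equals $\|\rho\|\sin\theta$. This gives existence, uniqueness, periodicity and the sign. Continuity follows from the implicit function theorem.

Since $r/S_\theta=r-t(\theta)g_\theta r/S_\theta$, we have $\mathbb E_y[r/S_\theta]=1$. Thus $r/S_\theta-1$ belongs to $\mathcal H$ and is orthogonal to $g_\theta$, so it is a multiple of $g_{\theta+\pi/2}$. Also $\mathbb E_y[g_{\theta+\pi/2}S_\theta]=0$. By uniqueness, $r/S_\theta=S_{\theta+\pi/2}$.

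(ii) Consider the plane of functions on $\mathcal Y$ modulo constants. On it,

$$\Psi(f)=\log\mathbb E_ye^f+\log\mathbb E_y[re^{-f}]$$

is well defined and strictly convex, and it vanishes at every $\log S_\theta$. For $\theta\in(-\pi/2,\pi/2]$ these points are distinct. Indeed, each $S_\theta$ has mean one, $S_0\equiv1$, and otherwise $S_\theta-1$ spans the same line as $g_\theta$. By strict convexity, *every affine line contains at most two of these points*.

The identity in (ii) follows from (i). The inequality in the proof of Lemma 1 shows that $\Lambda\ge0$, with equality only at $0$ modulo $\pi$. Hence $\Lambda\le L(\log r)$, with equality only at $\pi/2$ modulo $\pi$. Every intermediate value is taken on both $(-\pi/2,0)$ and $(0,\pi/2)$. The level sets of $L$ are lines, so it is taken exactly once on each. Therefore $\Lambda$ is continuous and injective on $[0,\pi/2]$, and so strictly increasing.

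(iii) Let $D$ be a nonzero linear functional on the same plane with $D(\log r)=0$. Its kernel already contains $\log S_0=0$ and $\log S_{\pi/2}=\log r$. Thus $D(\log S_\theta)$ has a constant nonzero sign on each of $(0,\pi/2)$ and $(-\pi/2,0)$. If the product were proportional to $r$, applying $D$ to its logarithm would show that all its angles are zero. Then $r$ would be constant, a contradiction. ∎

**Proof of Theorem 2** (i) Choose $i$ so that at most one index other than $i$ is active. Then $a_i=C$ or $a_i=Cs_j$ for some $j$. Taking means gives $C=1$.

(ii) By symmetry assume $|\mathcal Y|\le3$. Suppose that at least two indices are active, and let $i$ be any active index.

The space $V_i=\operatorname{span}_z\{\beta_{iz}-1\}\subseteq\mathcal H$ is nonzero, because $s_i-1=\sum_z\pi_i(z)\alpha_{iz}(\beta_{iz}-1)$. By (8), it is orthogonal to every $a_i(x,\cdot)-1\in\mathcal H$. These vectors are not all zero, since otherwise no other index would be active, by Lemma 1. Consequently $|\mathcal Y|=3$, and $V_i$ is a line spanned by a unit vector $g_i$. We obtain

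$$s_i=1+f_i(x)g_i(y),\qquad a_i=1+f_i'(x)g_i^\perp(y),\qquad \mathbb E_x[f_if_i']=0. \tag{12}$$

For the last equality, note that $f_i$ is a linear combination of the $\alpha_{iz}$, and that (8) gives $\mathbb E_x[\alpha_{iz}f'_i]=0$.

Call $x$ *informative* if $r(x,\cdot)\not\equiv1$. For other $x$, Lemma 1 gives $f_i(x)=0$, so informative values exist. For an informative $x$, apply Lemma 2 to $r(x,\cdot)$ and define $\theta_i=\theta_i(x)\in(-\pi/2,\pi/2]$ by $g_i=\pm g_{\theta_i}$. Since $\mathbb E_y[g_ir/s_i]=0$, we have $s_i(x,\cdot)=S_{\theta_i}$ and $a_i(x,\cdot)=S_{\theta_i+\pi/2}$. In particular,

$$\operatorname{sign}\big(f_i(x)f_i'(x)\big)=\operatorname{sign}(\sin\theta_i\cos\theta_i). \tag{13}$$

We claim that two of the lines $V_i$, with $i$ active, are orthogonal. Assume not, and fix an informative $x$. No angle equals $\pi/2$, because Lemma 1 would then make the other angles zero. By (7) and Lemma 2 (iii), the extreme angles satisfy

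$$-\pi/2<\theta_{\min}<0<\theta_{\max}<\pi/2.$$

Their difference is not $\pi/2$, by assumption. If it were larger, Lemma 2 (ii) would give

$$\Lambda(\theta_{\min})+\Lambda(\theta_{\max})>\Lambda(\theta_{\min})+\Lambda(\theta_{\min}+\pi/2)=L(\log r),$$

contradicting Lemma 1. Hence $\theta_{\max}-\theta_{\min}<\pi/2$.

The active line with angle $\theta_{\max}$ therefore has the following property: every active line is obtained from it by a clockwise rotation through an angle in $[0,\pi/2)$. Two distinct active lines cannot both have this property, because the clockwise angles from each to the other add up to $\pi$. Moreover, the property does not refer to $x$.

Thus there is a single index $i$ with $\theta_i(x)\in(0,\pi/2)$ for all informative $x$. By (13), $\mathbb E_x[f_if_i']>0$. This contradicts (12) and proves the claim.

Let $V_i\perp V_j$. For every informative $x$ we have $\Lambda(\theta_i)+\Lambda(\theta_j)=L(\log r)$. Lemma 1 now gives $s_l\equiv1$ for all $l\ne i,j$.

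(iii) For a degenerate distribution, (i) and (ii) give $C=1$. With no active index we obtain case 1, and with one we obtain case 2. With two active indices $i,j$ we have $a_j=s_i$, and (12) gives case 3. Conversely, in each of the three cases (3) vanishes identically. ∎

**Proof of Corollary 1** Under any of the assumptions, a degenerate distribution has at most two active indices, by Theorem 2 (ii) or Lemma 1. It would then have $SECMI=0$. Hence $\sigma_1^2>0$. ∎

## Appendix C. Proof of Theorem 3

The next lemma uses the standard device of additive secret sharing. It will also be needed for Theorem 4.

**Lemma 3** *Let $(X,Y,Z_1,\dots,Z_q)$ have a positive mass function. Let $1\le k<m$ and $\binom mk\ge q$. There is a vector $Z'=(Z'_1,\dots,Z'_m)$ such that $(X,Y,Z')$ has a positive mass function, $X\perp Y|Z'$, and $\ell_k(X,Y,Z')=\ell_1(X,Y,Z)$.*

**Proof** For small $\varepsilon>0$, consider the positive product distributions

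$$\big((1-\varepsilon)\delta_{x'}+\varepsilon/|\mathcal X|\big)\otimes\big((1-\varepsilon)\delta_{y'}+\varepsilon/|\mathcal Y|\big),\qquad (x',y')\in\mathcal X\times\mathcal Y.$$

They form a basis close to the standard one. Each of the finitely many positive tables $p(\cdot,\cdot|z)$ is therefore a mixture of them with positive weights. The mixture label is a variable $Z_0$ such that $(X,Y,Z_0,Z)$ has a positive mass function and $X\perp Y|(Z_0,Z)$.

Choose distinct $k$-element subsets $T_1,\dots,T_q$ of $T_0=\{1,\dots,m\}$. Identify the alphabet of each $Z_j$, $0\le j\le q$, with a cyclic group. Write $Z_j$ as a sum of shares indexed by $T_j$, drawn uniformly subject to this sum and using fresh randomness for each $j$. Let $Z'_l$ consist of all shares with index $l$.

Every configuration of $(X,Y,Z')$ has positive probability. The vector $Z'$ is equivalent to $(Z_0,Z)$ together with independent noise, so $X\perp Y|Z'$.

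Let $|T|\le k$. An incomplete set of shares is independent noise. Hence, for the new distribution, $a_T=a_j$ if $T=T_j$ with $j\geq1$, and $a_T=r$ otherwise. Only $U=\emptyset,T_1,\dots,T_q$ contribute to (2), which becomes $\log r+\sum_j(\log a_j-\log r)=\ell_1$. ∎

**Proof of Theorem 3** (i) We apply Theorem 1 (ii) with uniform $p(x),p(y),\pi_i$ and

$$\alpha_{iz}=1+z\sqrt t\,\chi_i,\qquad\beta_{iz}=1-z\sqrt t\,\chi_i,\qquad C^{-1}=(1-t)^2(1+t)^3.$$

Then $s_i=1-t\omega_i$, where $\omega_i=\chi_i(x)\chi_i(y)$. Since $\omega_1\omega_2\omega_3=1$, either all three signs are positive or exactly one is. Accordingly, $C\prod_{i=1}^6s_i$ equals $(1-t)^4/(1+t)^3$ or $1+t$. The identity

$$(1-t)^4-(1-3t)(1+t)^3=4t(t^3+t^2+3t-1)=0$$

shows that in both cases

$$C\prod_{i=1}^6s_i=1-t(\omega_1+\omega_2+\omega_3)=(1-t\omega_1)\Big(1-\frac t{1-t}(\omega_2+\omega_3)\Big).$$

The last factor is $a_1$. It satisfies (8), because $1,\chi_1,\chi_2,\chi_3$ are orthogonal. The other indices are symmetric. Finally, $0.29<t<0.3$ gives $C^{-1}=(1-t^2)^2(1+t)>0.91^2\cdot1.29>1$.

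(ii) Splitting a value of $X$ or $Y$ in two by an independent coin toss leaves the ratios (1) unchanged. Enlarge the alphabets in this way and apply Lemma 3 with $q=6$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Restrictions on the Values

If $k\ge m$, Möbius inversion gives $\ell_k=\log a_{\{1,\dots,m\}}$. A constant ratio of two mass functions equals one, so the only possible value is zero. The case $(k,m)=(1,2)$ follows from Theorem 2 (i). The uniform distribution attains zero for all $k$ and $m$. This proves (i).

We use two facts of real algebraic geometry (see Bochnak et al. 1998). A semialgebraic set is a finite union of connected smooth manifolds. By the Tarski–Seidenberg theorem, a projection of a set defined by polynomial equations and inequalities over $\mathbb Q$ is a finite union of sets of this kind.

Fix the alphabets. Each $e^{\ell_k(x,y,z)}$ is a rational function of $p$ over $\mathbb Q$. Hence the set $\mathcal D$ of $k$-degenerate distributions is semialgebraic and defined over $\mathbb Q$. The differential of $SECMI^{(k)}$ along the simplex vanishes on $\mathcal D$. By the first fact, $SECMI^{(k)}$ takes finitely many values there, which proves (iii).

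On $\mathcal D$, the exponential of $SECMI^{(k)}$ coincides with any one of the rational functions above. By the second fact, its finite set of values is defined over $\mathbb Q$. It therefore consists of algebraic numbers.

It remains to attain all the values in (ii). There $k<m$ and $\binom mk\ge3$, so by Lemma 3 it suffices to treat $k=1$, $m=3$. We fix an algebraic $\gamma>0$, $\gamma\ne1$, and construct a degenerate distribution with $SECMI=-\log\gamma$.

### D.2 Reduction to Functions on a Group

For a function $f$ on a finite abelian group $G$, let $\mathbb Ef$ be its uniform mean. Let $\|f\|_A$ be the sum of the moduli of its Fourier coefficients.

Three real functions $s_1,s_2,s_3$ of mean one form a *critical triple* if, whenever $\{i,j,l\}=\{1,2,3\}$, no nontrivial character occurs in both $s_i$ and $s_js_l$.

**Lemma 4** *If a critical triple satisfies $\|s_i-1\|_A<1/2$ for all $i$, there is a degenerate distribution with $m=3$ and $SECMI=-\log\mathbb E[s_1s_2s_3]$.*

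**Proof** The $s_i$ are positive. Put $C^{-1}=\mathbb E[s_1s_2s_3]$. Parseval's identity gives $\mathbb E[(s_i-1)s_js_l]=0$, so $Cs_js_l$ has mean one.

We apply Theorem 1 (ii) with $X$ and $Y$ uniform on $G$. Fix $i$ and let $A=\|s_i-1\|_A$. If $A=0$, take $\alpha_{iz}=\beta_{iz}=1$. Otherwise write

$$s_i-1=A\sum_\chi q_\chi\omega_\chi\chi,\qquad q_\chi>0,\quad\sum_\chi q_\chi=1,\quad|\omega_\chi|=1.$$

Let $z=(\chi,\epsilon)$, where $\epsilon$ is a fourth root of unity. Put $\pi_i(z)=q_\chi/4$ and

$$\alpha_{iz}(x)=1+\sqrt{2A}\operatorname{Re}\big(\epsilon\omega_\chi\chi(x)\big),\qquad\beta_{iz}(y)=1+\sqrt{2A}\operatorname{Re}\big(\epsilon\chi(y)\big).$$

These functions are positive and satisfy (6). The mean over $\epsilon$ of $\operatorname{Re}(\epsilon c)\operatorname{Re}(\epsilon c')$ is $\operatorname{Re}(c\overline{c'})/2$, so (5) equals $s_i(x-y)$. The function $Cs_js_l$ has mean one and contains none of the characters $\chi,\bar\chi$ used above. This gives (8). ∎

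We build critical triples from the usual orthogonal basis for independent biased bits. For rational $\tau>0$, choose $N$ such that $N\tau/(1+2\tau)$ is an integer. A *coin with parameter $\tau$* is the function $\varphi$ on $\mathbb Z_N$ equal to $1+\tau$ on an interval of that length and to $-\tau$ elsewhere. With the *weight* $h=\tau(1+\tau)$,

$$\mathbb E\varphi=0,\qquad\varphi^2=\varphi+h,\qquad\mathbb E\varphi^2=\mathbb E\varphi^3=h,\qquad\|\varphi\|_A\le(1+2\tau)(1+\log N). \tag{14}$$

The last bound holds because the $j$th Fourier coefficient of the indicator of an interval has modulus at most $1/(2|j|)$ for $0<|j|\le N/2$.

Place finitely many coins on separate cyclic factors of $G$. For a set $B$ of coins, let $\varphi_B$ be their product. By (14), the $\varphi_B$ span an algebra. Different sets $B$ give functions with disjoint Fourier supports, and $\|\varphi_B\|_A$ is the product of the norms of the coins. Moreover,

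$$\mathbb E[\varphi_{B}\varphi_{B'}\varphi_{B''}]=\begin{cases}0&\text{if some coin lies in exactly one of }B,B',B'',\\ \prod_{c\in B\cup B'\cup B''}h_c&\text{otherwise.}\end{cases} \tag{15}$$

**Lemma 5** *Let $s_i=1+\sum_{B\in\mathcal B_i}t_{iB}\varphi_B$, where each $\mathcal B_i$ is a family of nonempty sets of coins. If $t$ is a critical point of $F(t)=\mathbb E[s_1s_2s_3]$, then $s_1,s_2,s_3$ form a critical triple.*

**Proof** We have $\partial F/\partial t_{iB}=\mathbb E[\varphi_Bs_js_l]=0$. Thus no $\varphi_B$ with $B\in\mathcal B_i$ occurs in the expansion of $s_js_l$. ∎

As an illustration, let $\varphi_1,\varphi_2,\varphi_3$ be coins with parameter $1$. Let $\varphi_0$ have integer parameter $b$, and put $N=2b+1$. Take $s_i=1+t\varphi_1\varphi_2\varphi_3+t'\varphi_0\varphi_j\varphi_l$. The two relevant coefficients of $s_js_l$ are $2t+t^2+b(b+1)t'^2$ and $2t'(t'+2t)$. Both vanish for $t=-2/N^2$ and $t'=4/N^2$. For large $N$, Lemma 4 gives the degenerate value $-\log(1+32/N^4)$.

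### D.3 A Cubic Polynomial with a Prescribed Critical Value

Let $\eta=(2-\gamma)/(\gamma-1)$. Then $(2+\eta)/(1+\eta)=\gamma>0$, so $\tau+\eta\ne0$ for $\tau\in[1,2]$. Let $\sum_{j=0}^q b_j\eta^j=0$ be the minimal equation of $\eta$, with integer coefficients and $b_0\ge0$.

For $\tau\in[1,2]$ and $h=\tau(1+\tau)$, consider the following $d=q+5$ equations in $\xi_1,\dots,\xi_d$:

$$\begin{gathered}1-h^{-1}\xi_1\xi_2=0,\qquad1+\xi_1-\xi_2=0,\\ \xi_3-\xi_2\xi_1=0,\qquad\xi_4-\xi_1-\xi_6=0,\qquad\xi_5-\xi_3\xi_4=0,\\ \xi_{6+j}-\xi_6\xi_{5+j}=0\quad(1\le j<q),\qquad b_0+\sum_{j=1}^qb_j\xi_{5+j}=0.\end{gathered} \tag{16}$$

They have the solution

$$\xi^*=\big(\tau,\ \tau+1,\ h,\ \tau+\eta,\ \zeta,\ \eta,\dots,\eta^q\big),\qquad\zeta=h(\tau+\eta).$$

The Jacobian at $\xi^*$ is nonsingular. The first line has a nonsingular Jacobian in $\xi_1,\xi_2$, because $2\tau+1\ne0$. The last line has one in $\xi_6,\dots,\xi_d$, because $\eta$ is a simple root. The middle line is triangular in $\xi_3,\xi_4,\xi_5$.

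Turn the left-hand sides of (16) into bilinear forms $K_1,\dots,K_d$ in $u_0,\dots,u_d$ and $v_0,\dots,v_d$ by the rules

$$1\mapsto u_0v_0,\qquad\xi_i\mapsto u_iv_0,\qquad-\xi_i\mapsto u_0v_i,\qquad-\xi_i\xi_j\mapsto u_iv_j.$$

Here we keep the order of the factors as written, and use the second or third rule according to the sign of the coefficient. Add the forms $K_{d+i}=u_iv_0+u_0v_i$ for $1\le i\le d$.

All coefficients are nonnegative integers, except for $h^{-1}$ in $K_1=u_0v_0+h^{-1}u_1v_2$. The product $u_1v_2$ appears in no other form.

With further variables $w_0,\dots,w_{2d}$ and six primed variables, define

$$\begin{aligned}P={}&\sum_{j=1}^{2d}w_jK_j+4u_0v_0w_0+(v'w'+u_0v'w_0+u_0v_0w')\\&+(u''w''+u''v_0w_0+u_0v_0w'')+(u'''v'''+u'''v_0w_0+u_5v'''w_0).\end{aligned} \tag{17}$$

**Lemma 6** *The polynomial $P$ has a critical point with value $1/\zeta$, bounded uniformly in $\tau\in[1,2]$.*

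**Proof** Each bracket has the form $tt'+tA+t'A'$, where $t,t'$ are its primed variables. It is stationary in them at $t=-A'$, $t'=-A$, where it equals $-AA'$. It therefore suffices to find a critical point of $P_0+\sum_{j\geq1}w_jK_j$, where

$$P_0=v_0w_0\big(4u_0-u_0^2-u_0v_0-u_5w_0\big).$$

The equations $K_j=0$ hold when $u_i=u_0\xi_i^*$ and $v_i=-v_0\xi_i^*$ for $i\ge1$. At $u_0=v_0=1$ their Jacobian in $(u_i,v_i)_{i\ge1}$ is nonsingular, since eliminating $v_i=-u_i$ returns (16). So these are the only solutions nearby. On them,

$$P_0=u_0v_0w_0(4-u_0-v_0-\zeta w_0),$$

which is stationary at $(u_0,v_0,w_0)=(1,1,1/\zeta)$ with value $1/\zeta$.

The Lagrange multiplier rule supplies $w_1,\dots,w_{2d}$. They solve a nonsingular linear system depending continuously on $\tau$, so the critical point is bounded on $[1,2]$. ∎

### D.4 Realization of the Polynomial

**Lemma 7** *There are constants $\kappa\in\{2^j:j\in\mathbb Z\}$ and $c>0$, depending only on $\gamma$, with the following property. Let $b\ge1$ be an integer and $h_0=b(b+1)$. Let $\tau\in[1,2]$ be rational, and let $N$ be a denominator of $\tau/(1+2\tau)$. Then there is a critical triple with*

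$$\mathbb E[s_1s_2s_3]=1+\frac{\kappa}{h_0^2(\tau+\eta)},\qquad\|s_i-1\|_A\le c\,\frac{(1+\log b)(1+\log N)}b.$$

**Proof** *Step 1: sites.* Give the variables $u,v,w$, primed or not, the colours $1,2,3$. Group the variables into *sites*. The pairs $\{v',w'\}$, $\{u'',w''\}$ and $\{u''',v'''\}$ are *double* sites, and every other variable is a *single* site.

The quadratic terms of $P$ are the products within the double sites. Every cubic monomial has one variable of each colour. These lie at three distinct sites, of which at most one is double.

Call $h^{-1}u_1v_2w_1$ *special*. No other monomial contains two of its variables. We count every other cubic monomial with its integer multiplicity, so that each has coefficient one.

*Step 2: removing short cycles.* Let $\Gamma$ be the bipartite incidence graph of sites and cubic monomials, with edge set $E$. We pass to a standard covering graph $\tilde\Gamma$. Its vertices are the pairs $(\nu,g)$, with $\nu$ a vertex of $\Gamma$ and $g\in\mathbb Z_2^E$. An edge $e=\{\nu,\mu\}$ lifts to the edges joining $(\nu,g)$ and $(\mu,g+1_e)$.

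A cycle in $\tilde\Gamma$ projects to a closed walk without backtracking which uses every edge an even number of times. The edges used contain a cycle of $\Gamma$, so there are at least four of them. Hence $\tilde\Gamma$ has no cycle shorter than eight. It follows that:

$(*)$ If each two of three distinct sites of $\tilde\Gamma$ lie in a common monomial, then exactly one monomial contains all three.

Give each lifted site its own copies of the variables. Let $\tilde Q$ be the sum of the products within the lifted double sites. Let $\tilde T$ be the sum of the lifted cubic monomials, where the special ones keep the coefficient $h^{-1}$.

Copy the critical point of Lemma 6 to all lifts, and call the resulting point $t^*$. Since $\tilde\Gamma$ covers $\Gamma$, each partial derivative of $\tilde Q+\tilde T$ at $t^*$ equals the corresponding derivative of $P$. Thus $t^*$ is a critical point of $\tilde Q+\tilde T$, with value $2^{|E|}/\zeta$.

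*Step 3: coins.* From now on, sites are those of $\tilde\Gamma$. We describe each coin by the sites that *omit* it.

- For each two distinct sites with no common monomial, take a coin with parameter $1$ omitted by exactly these two.
- For each site, take one or more coins with parameter $1$ omitted by that site alone. Choose their numbers so that every site omits the same total number $n_0$ of coins of these first two kinds. Let $n_1$ be the number of all coins of these kinds.
- Take one coin with parameter $\tau$, omitted by the lifts of $u_1,v_2,w_1$.
- Take one coin with parameter $b$, omitted by the double sites.

Let $B_\nu$ be the set of coins that the site $\nu$ does not omit. These sets are distinct and nonempty. Put

$$s_i=1+\sum_\nu t_{i\nu}\varphi_{B_\nu},$$

where the sum is over the sites $\nu$ carrying a variable $t_{i\nu}$ of colour $i$.

*Step 4: computing $F=\mathbb E[s_1s_2s_3]$.* The linear terms vanish. The quadratic terms come only from double sites, each with coefficient $2^{n_1-n_0}h$.

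A cubic term corresponds to sites $\nu_1,\nu_2,\nu_3$ carrying the colours $1,2,3$. They are not all equal, because no site has three colours. By (15), the term vanishes if some coin is omitted in exactly two of the three positions. This happens if two of the sites coincide, by the coins of the second kind. It also happens if they are distinct and two of them have no common monomial.

By $(*)$, only the triples of sites of lifted monomials remain. In such a triple, two single sites determine the assignment of all three colours, so the term is that monomial. Every coin is omitted by at most one of its sites, with one exception: all three sites of a special monomial omit the coin with parameter $\tau$. By (15), the coefficient is $2^{n_1}h_0$ for a special monomial and $2^{n_1}h_0h$ for any other. Therefore

$$F=1+2^{n_1}h\big(2^{-n_0}\tilde Q+h_0\tilde T\big).$$

*Step 5: scaling.* With $\lambda=2^{-n_0}/h_0$, homogeneity gives

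$$F(\lambda t)=1+2^{n_1-3n_0}\,h\,h_0^{-2}\big(\tilde Q(t)+\tilde T(t)\big).$$

Thus $\lambda t^*$ is a critical point of $F$, and Lemma 5 yields a critical triple. Since $\zeta=h(\tau+\eta)$, its value is the stated one, with $\kappa=2^{|E|+n_1-3n_0}$.

The number of sites, $n_0$, $n_1$ and the bound on $t^*$ depend only on $\gamma$. By (14), $\|s_i-1\|_A$ is at most a constant times

$$h_0^{-1}(1+2b)\big(1+\log(2b+1)\big)(1+\log N).$$

This gives the required bound. ∎

### D.5 Completion of the Proof

Let $b$ be a large power of two, so that $M=h_0^2/\kappa$ is an integer. Put $\tau_j=1+j/M$. For $0\le j<M$, apply Lemma 7 with $\tau=\tau_j$ and $N=3M+2j\le5M$.

Since $M=O(b^4)$, all the norms $\|s_i-1\|_A$ are $O((\log b)^2/b)$, uniformly in $j$. For large $b$ they are below $1/2$. Lemma 4 then gives degenerate distributions $p_0,\dots,p_{M-1}$ with three conditioning variables and

$$SECMI(p_j)=-\log\Big(1+\frac1{M(\tau_j+\eta)}\Big)=-\log\frac{\tau_{j+1}+\eta}{\tau_j+\eta}.$$

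Take independent vectors with these laws, and let each of $X,Y,Z_1,Z_2,Z_3$ be the tuple of the corresponding components. The resulting distribution is positive. Its function $\ell_1$ is the sum of those of the components, and hence constant. So it is degenerate, with

$$SECMI=-\sum_{j=0}^{M-1}\log\frac{\tau_{j+1}+\eta}{\tau_j+\eta}=-\log\frac{2+\eta}{1+\eta}=-\log\gamma.$$

The positive algebraic numbers are closed under inversion, and the uniform distribution gives the value zero. Together with Lemma 3, this proves (ii). ∎

## References

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

G. Brown, A. Pocock, M.-J. Zhao, and M. Luján. Conditional likelihood maximisation: A unifying framework for information theoretic feature selection. *Journal of Machine Learning Research*, 13:27–66, 2012.

M. Kubkowski and J. Mielniczuk. Asymptotic distributions of empirical interaction information. *Methodology and Computing in Applied Probability*, 23:291–315, 2021.

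M. Kubkowski, M. Łazęcka, and J. Mielniczuk. Distributions of a general reduced-order dependence measure and conditional independence testing. In *Computational Science – ICCS 2020*. Springer, 2020.

M. Kubkowski, J. Mielniczuk, and P. Teisseyre. How to gain on power: Novel conditional independence tests based on short expansion of conditional mutual information. *Journal of Machine Learning Research*, 22:1–57, 2021.

L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6), 2023.

D. Lin and X. Tang. Conditional infomax learning: An integrated framework for feature extraction and fusion. In *Proceedings of ECCV*, pages 68–82, 2006.

N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry – Rohlin Seminar*, Lecture Notes in Mathematics 1346, pages 527–543. Springer, 1988.

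M. Studený. Asymptotic behaviour of empirical multiinformation. *Kybernetika*, 23(2):124–135, 1987.
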